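# Sharp Limits on the Accuracy of Generalization Error Curves for Spectral Algorithms under Power-law Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gan, Shi and Lin proved that the generalization error of an analytic spectral algorithm is $1+o_{\mathbb P}(1)$ times a curve built from the kernel eigenvalues and the target coefficients. We determine the sharp order of this remainder and how much any other curve could improve it. Let $\gamma$ be the ratio of the effective dimension to the sample size. In the worst case, the best relative accuracy of a deterministic prediction is $\gamma^{1/2}$. For the expected error, the best accuracy of a formula using only spectral data is $\gamma$, and it is $\gamma^2$ for homogeneous kernels. All three lower bounds come from four fixed isospectral problems on the circle. We also show that the Gaussian design formula for ridge regression is correct to first order in $\gamma$ and wrong at second order for the Laplace and neural tangent kernels on spheres. The proofs rest on an expansion to all orders that loses no logarithmic factor.

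## 1. Introduction

Through the neural tangent kernel [3], questions about wide networks trained by gradient descent become questions about spectral algorithms in kernel regression. The error of these algorithms seems to be predictable from very little information, namely the eigenvalues $\lambda_j$ of the kernel and the coefficients $f_j$ of the regression function $f^*$.

Li, Gan, Shi and Lin [1] made this precise. Suppose that $\lambda_j\asymp j^{-\beta}$ and that the regularization parameter satisfies $\lambda\to0$ and $\lambda\ge n^{-\theta}$ for some $\theta<\beta$. For a regular kernel and an analytic filter $\varphi$ with remainder $\psi(z)=1-z\varphi(z)$, they showed that

$$
\mathcal E:=\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\big|\,X\big]=(1+o_{\mathbb P}(1))\,\mathcal C,\qquad 
\mathcal C:=\sum_j\psi(\lambda_j)^2f_j^2+\frac{\sigma^2}{n}\sum_j\lambda_j^2\varphi(\lambda_j)^2. \tag{1}
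$$

This leaves two questions. How small is the $o_{\mathbb P}(1)$ term? Could a better formula reduce it, or remain exact down to $\lambda\asymp n^{-\beta}$? The Gaussian design formula [4, 5] is widely used in this role.

In this paper we answer both questions in terms of

$$\gamma=\lambda^{-1/\beta}/n .$$

A *spectral formula* is any function of $n,\lambda,\sigma,\varphi$ and the sequences $(\lambda_j)$, $(f_j)$. Consider ridge regression, iterated ridge, gradient flow or gradient descent. Let the target have smoothness $s\in(0,2)$, and let $\lambda$ be a large constant multiple of the minimax choice $n^{-\beta/(s\beta+1)}$. For every $\beta>1$, the best worst-case relative accuracies are as follows.

| Quantity | Predictions allowed | Kernels | Best accuracy | Attained by |
|---|---|---|---|---|
| $\mathcal E$ | any deterministic number | regular | $\gamma^{1/2}$ | $\mathcal C$ |
| $\mathbb E\mathcal E$ | spectral formulas | regular | $\gamma$ | $\mathcal C$ |
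| $\mathbb E\mathcal E$ | spectral formulas | homogeneous | $\gamma^{2}$ | a corrected curve |

Our theorems also cover other choices of $\lambda$, including those for which $\gamma$ is a small constant. There no spectral formula is asymptotically exact. Section 3 gives the full statements.

### 1.1. Related works

**Error curves in fixed dimension.** The order of the error of ridge regression was found in [2], and the leading constant for analytic filters in [1]. For the variance, the proof in [1] gives a relative remainder $\gamma^{1/2}(\ln\lambda^{-1})^{3/2}$, with no lower bound. Velikanov, Panov and Yarotsky [9] obtained the same leading term for Gaussian features and for a lattice design on the circle. They found that these two models differ in the absence of noise.

**The Gaussian design formula.** This formula has been proved, with error bounds, under concentration assumptions on quadratic forms of the features [6, 7]. Cheng [8] recently extended it to analytic filters under such assumptions, and Kim et al. [17] bound the risk of general filters for independent features. Theorem 3.4 shows how much of the formula survives for the usual kernels in fixed dimension.

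**Corrections beyond the spectrum.** The closest precedent for our lower bounds is due to Sollich and Halees [10]. They used an exactly solvable example to show that the spectrum does not determine the Bayes error of Gaussian process regression. Corrections involving the eigenfunctions were derived heuristically in [11, 12]. The idea that a self-consistent approximation first fails at a crossing diagram is classical in the theory of disordered media [13]. We obtain matching upper and lower orders, with proofs, for fixed kernels satisfying the assumptions of [1].

## 2. Preliminaries

### 2.1. Reproducing kernel Hilbert space

Let $\mathcal X$ be a compact metric space and $\mu$ a probability measure of full support. Let $k$ be a real continuous positive definite kernel with $k(x,x)\le\kappa^2$. We complexify its RKHS $\mathcal H$ and the space $L^2=L^2(\mu)$. Write

$$k_x=k(x,\cdot),\qquad T_xg=g(x)k_x,\qquad T=\int T_x\,d\mu(x),\qquad \Lambda_t=(T+t)^{1/2}.$$

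Then $\|g\|_{L^2}=\|T^{1/2}g\|_{\mathcal H}$ for $g\in\mathcal H$. Let $\lambda_j>0$ be the eigenvalues of $T$ and $e_j$ its $L^2$-orthonormal eigenfunctions. They are taken real, except in Example 3.1.

**Assumption 1 (Eigenvalue decay).** $\lambda_j\asymp j^{-\beta}$ for some $\beta>1$.

**Assumption 2 (Regular RKHS).** $\sup_x\sum_{\lambda_j\ge t}|e_j(x)|^2\le C\,\#\{j:\lambda_j\ge t\}$ for all $t>0$.

Summation by parts, as in [1, Section 4.2], gives

$$\sup_x\|\Lambda_t^{-1}k_x\|_{\mathcal H}^2\le C\sum_j\frac{\lambda_j}{\lambda_j+t}\le Ct^{-1/\beta},\qquad t>0. \tag{2}$$

We call the kernel *homogeneous* if $\sum_{\lambda_j=u}|e_j(x)|^2$ is constant in $x$ for each eigenvalue $u$. In that case, for every bounded function $F$,

$$T_xF(T)T_x=\operatorname{Tr}[TF(T)]\,T_x. \tag{3}$$

We say that the kernel has *small doubling* if $\dim\operatorname{span}\{e_je_l:\lambda_j,\lambda_l\ge t\}\le Ct^{-1/\beta}$ for all $t>0$.

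**Example 2.1.** Under the uniform measure, shift-invariant kernels on $\mathbb T^d$ and dot-product kernels on $\mathbb S^d$ are homogeneous. They have small doubling if the eigenvalues at degree $m$ are $O(m^{-d\beta})$, because the products above are then polynomials of degree $O(t^{-1/(d\beta)})$. This includes the Laplace and ReLU neural tangent kernels on $\mathbb S^d$, for which $\beta=1+1/d$ [16].

### 2.2. Spectral algorithm

Given i.i.d. samples $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$, put $X=(x_1,\dots,x_n)$ and

$$T_X=\frac1n\sum_iT_{x_i},\qquad \hat f_\lambda=\varphi(T_X)\frac1n\sum_iy_ik_{x_i}.$$

The filter $\varphi=\varphi_\lambda$ is real on $[0,\kappa^2]$. We write $\psi(z)=1-z\varphi(z)$ and $h(z)=z\varphi(z)^2$.

Let $\Gamma$ be the positively oriented contour of [1]. It consists of the two segments from $-\lambda/2$ to $\kappa^2\pm\mathrm i(\kappa^2+\lambda/2)$ and the right half of the circle $|z-\kappa^2|=\kappa^2+\lambda/2$.

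**Assumption 3 (Analytic filter).** The function $\varphi$ is analytic near the closed region bounded by $\Gamma$. On this region, $|(z+\lambda)\varphi(z)|\le C$ and $|(z+\lambda)\psi(z)|\le C\lambda$.

**Example 2.2 (Standard filters).** By [1], Assumption 3 holds for

$$\psi(z)=(1+z/\lambda)^{-\tau}\ \ (\tau\ge1),\qquad \psi(z)=e^{-z/\lambda},\qquad \psi(z)=(1-\eta z)^{1/(\eta\lambda)}\ \ (0<\eta<1/(2\kappa^2)).$$

These are ridge ($\tau=1$) and iterated ridge, gradient flow, and gradient descent. We call them *standard*. For small $\lambda$ and $0\le m\le4$, differentiation gives

$$(-1)^m\psi^{(m)}\ge0\ \text{ on }[0,\kappa^2],\qquad (-1)^m\psi^{(m)}\ge c\lambda^{-m}\ \text{ on }[0,\lambda]. \tag{4}$$

### 2.3. Notations

Put $N=\lambda^{-1/\beta}$, $\gamma=N/n$ and $\gamma_t=t^{-1/\beta}/n$. Throughout, $\lambda$ is sufficiently small and $\gamma\le1$. Positive constants $c,C$ may depend on the problem, the filter family and the order of an expansion, but not on $n$ or $\lambda$. We write $F[u_0,\dots,u_m]$ for divided differences and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

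## 3. Main results

### 3.1. More assumptions

**Assumption 4 (Noise).** $\mathbb E[y\mid x]=f^*(x)$, and $\operatorname{Var}(y\mid x)=\sigma^2>0$ is constant.

**Assumption 5 (Source).** $f^*=\sum_jf_je_j$ with $\sum_j\lambda_j^{-\epsilon}f_j^2<\infty$ for some $\epsilon>0$.

Our bounds are expressed through

$$r=\|\lambda(T+\lambda)^{-1}f^*\|_{L^2},\qquad \mathcal S=r^2+\gamma .$$

For ridge regression, $\mathcal S\asymp\mathcal C$. The same is true for every analytic filter if $\sum_{\lambda_j<t}f_j^2\asymp t^s$ as $t\to0$, with $0<s<2$. Indeed, a dyadic summation then gives $r^2\asymp\lambda^s$, and Assumption 3 gives $\psi\ge1/2$ on $[0,c\lambda]$ and $|\psi|\le1/2$ on $[C\lambda,\kappa^2]$.

**Example 3.1 (Four isospectral problems).** Fix $\beta>1$, $s\in(0,2)$ and $\sigma>0$. Let $\mu_0$ be the uniform measure on $\mathcal X=\mathbb R/2\pi\mathbb Z$. For $j\in\mathbb Z$ set

$$\lambda_j=(1+|j|)^{-\beta},\qquad f_j=(1+|j|)^{-(s\beta+1)/2}.$$

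Define $k(x,y)=\sum_j\lambda_j\overline{e_j(x)}e_j(y)$ and $f^*=\sum_jf_je_j$ with the following choices.

- **Model $0$:** $\mu=\mu_0$ and $e_j(x)=e^{\mathrm ijx}$.
- **Models $\pm$:** $d\mu=\rho_\pm d\mu_0$ with $\rho_\pm(x)=\sqrt3/(2\pm\cos x)$, and $e_j(x)=\rho_\pm(x)^{-1/2}e^{\mathrm ijx}$.
- **Model $\sharp$:** $\mu=\mu_0$ and $e_j(x)=e^{\mathrm i\omega_jx}$ with $\omega_j=\operatorname{sgn}(j)4^{|j|}$.

The kernels and targets are real, and the eigenfunctions are uniformly bounded. All four problems satisfy the assumptions of [1], with $\mathcal C\asymp\mathcal S\asymp\lambda^s+\gamma$. Every spectral formula takes the same value on all four. Models $0$ and $\pm$ have the same Sobolev space as RKHS, with equivalent norms. Models $0$ and $\sharp$ are shift-invariant, hence homogeneous.

### 3.2. Main theorems

Define the spectral quantities

$$
\begin{aligned}
\mathcal D&=\sum_{j,l}f_j^2\Big(2\lambda_j\lambda_l\,\psi(\lambda_j)\psi[\lambda_j,\lambda_j,\lambda_l]+\lambda_l^2\,\psi[\lambda_j,\lambda_l]^2\Big)+\frac{\sigma^2}{n}\sum_{j,l}\lambda_j^2\lambda_l\,h[\lambda_j,\lambda_j,\lambda_l],\\
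\mathcal D_0&=\frac12\sum_jf_j^2\lambda_j^2(\psi^2)''(\lambda_j)+\frac{\sigma^2}{2n}\sum_j\lambda_j^3h''(\lambda_j).
\end{aligned} \tag{5}
$$

**Theorem 3.1 (Upper bounds).** *Under Assumptions 1–5:*

1. $\mathbb E|\mathcal E-\mathcal C|\le C(\gamma^{1/2}r^2+n^{-1/2}\gamma+\gamma^2)\le C\gamma^{1/2}\mathcal S$.
2. $|\mathbb E\mathcal E-\mathcal C|\le C\gamma\mathcal S$.
3. *If the kernel is homogeneous, then* $|\mathbb E\mathcal E-\mathcal C-(\mathcal D-\mathcal D_0)/n|\le C\gamma^2\mathcal S$.

**Theorem 3.2 (Lower bounds).** *Take a standard filter, and let $\mathcal E^0,\mathcal E^\pm,\mathcal E^\sharp$ be the errors in Example 3.1. There are constants $c,L>0$ for which the following hold.*

1. *If $\lambda\to0$ and $\gamma=O(\lambda^s)$, then $(\mathcal E^0-\mathcal C)/\varsigma_n$ converges in distribution to a standard normal variable, for some $\varsigma_n\asymp\gamma^{1/2}\mathcal C$. Hence $|\mathcal E^0-F_n|=\Omega_{\mathbb P}(\gamma^{1/2}\mathcal C)$ for every deterministic sequence $F_n$.*
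2. *If $\beta\ne2$, $\lambda\to0$ and $\gamma\to0$, then*
$$\mathbb E|\mathcal E^0-\mathcal C|+\mathbb E|\mathcal E^+-\mathcal C|\asymp\gamma^{1/2}\lambda^s+n^{-1/2}\gamma+\gamma^2 .$$
3. *Let $\lambda,\gamma\le c$. If $\lambda^s\ge L\gamma$, or if $\lambda^s\le\gamma/L$ and $\beta\ne2$, then*
$$\max_\pm|\mathbb E\mathcal E^\pm-\mathbb E\mathcal E^0|\ge c\gamma\,\mathcal C .$$
4. *Let $\lambda,\gamma\le c$. If $\lambda^s\ge L\gamma$, or if $\lambda^s\le\gamma/L$ and $\beta\ne3$, then*
$$|\mathbb E\mathcal E^\sharp-\mathbb E\mathcal E^0|\ge c\gamma^2\mathcal C .$$

In parts 3 and 4, any spectral formula misses the expected error by at least half of the stated gap on one of the problems involved.

**Corollary 3.3 (No curve at the interpolation scale).** *Take any $\beta>1$ and any standard filter. Fix a sufficiently small $\gamma>0$ and let $\lambda=(\gamma n)^{-\beta}$. No deterministic sequence $F_n$ satisfies $\mathcal E=(1+o_{\mathbb P}(1))F_n$ in all four models.*

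For ridge regression, let $\lambda_*>0$ solve $\lambda/\lambda_*+n^{-1}\sum_j\lambda_j/(\lambda_j+\lambda_*)=1$. The Gaussian design formula is

$$\mathcal G=\frac{\|\lambda_*(T+\lambda_*)^{-1}f^*\|_{L^2}^2+\sigma^2\zeta}{1-\zeta},\qquad \zeta=\frac1n\sum_j\frac{\lambda_j^2}{(\lambda_j+\lambda_*)^2}.$$

**Theorem 3.4 (Gaussian design formula).** *Consider ridge regression with a homogeneous kernel, under Assumptions 1, 2, 4 and 5.*

1. *For small $\gamma$, we have $|\mathbb E\mathcal E-\mathcal G|\le C(\gamma^2+n^{-1})\,\mathcal C$.*
2. *Suppose also that the kernel has small doubling and $\beta\ne3$. There are $c,L>0$ such that, for every small $t$, the interval $[t,Lt]$ contains a value $\lambda$ with*
$$\operatorname{sgn}(\beta-3)\,(\mathbb E\mathcal E-\mathcal G)\ge c\gamma^2\mathcal C$$
*for all $n$ satisfying $\gamma+r^2/\gamma+1/(n\gamma^2)\le c$.*

### 3.3. Discussion

**The three terms of the remainder.** The term $\gamma^{1/2}r^2$ is the fluctuation of the bias. In Model $0$ the target has a single singularity, and only about $1/\gamma$ sample points lie within the resolution $1/N$ of it. The term $n^{-1/2}\gamma$ is the fluctuation of the variance for inhomogeneous kernels. The term $\gamma^2$ is a systematic error in the variance. In Model $0$ its sign is that of $\beta-2$ for every standard filter. The simulation in [1] uses a truncation of this kernel with $\beta=2$, which is the exponent at which this term cancels.

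**Gaussian equivalence.** Since $\mathcal G$ is a spectral formula, Theorem 3.2(3) shows that its worst-case order of accuracy over regular kernels is no better than that of $\mathcal C$. On spheres and tori with uniform design it captures the correction of order $\gamma$, but misses the next one. The condition in Theorem 3.4(2) holds for $\lambda\asymp n^{-\theta}$ with $\theta<\beta$ close to $\beta$, and also when $\gamma$ stays between small positive constants. So $\mathcal G$ is not asymptotically exact at the scale $n^{-\beta}$ for the neural tangent kernel on any fixed sphere.

**Scope.** Theorem 3.2 concerns standard filters and $s<2$. Parts 3 and 4 exclude a window of $\lambda$ of constant ratio, in which the corrections to the bias and the variance may cancel. When the variance dominates, the exceptions $\beta=2$ and $\beta=3$ reflect a zero of the leading coefficient in these examples.

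## 4. Proof

### 4.1. Proof sketch

Fix a version of $f^*$, lying in $\mathcal H$ if possible. The operators $T$ and $T_X$ map $\mathcal H+\mathbb Cf^*$ boundedly into $\mathcal H$. Their spectra on this larger space therefore remain in $[0,\kappa^2]$, and the analytic functional calculus applies there. Averaging over the noise gives

$$\mathcal E=\mathbf{Bias}^2+\mathbf{Var},\qquad \mathbf{Bias}^2=\|\psi(T_X)f^*\|_{L^2}^2,\qquad \mathbf{Var}=\frac{\sigma^2}n\operatorname{Tr}[Th(T_X)].$$

Let $\Delta=T_X-T$, $R=(T-z)^{-1}$ and $R_X=(T_X-z)^{-1}$. For $F\in\{\psi,h\}$ put

$$F_m=-\frac1{2\pi\mathrm i}\oint_\Gamma F(z)(-R\Delta)^mR\,dz .$$

In the orthonormal basis $(\lambda_j^{1/2}e_j)$ of $\mathcal H$, Cauchy's formula gives

$$(F_m)_{j_0j_m}=\sum_{j_1,\dots,j_{m-1}}F[\lambda_{j_0},\dots,\lambda_{j_m}]\,\Delta_{j_0j_1}\cdots\Delta_{j_{m-1}j_m},\qquad (T_x)_{jl}=\sqrt{\lambda_j\lambda_l}\;\overline{e_j(x)}e_l(x). \tag{6}$$

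Define

$$b_m=\psi_mf^*,\qquad \mathcal B_m=\sum_{\alpha=0}^m\langle b_\alpha,b_{m-\alpha}\rangle_{L^2},\qquad \mathcal V_m=\frac{\sigma^2}{n}\operatorname{Tr}[Th_m].$$

Then $\mathcal B_0+\mathcal V_0=\mathcal C$ and $\mathbb E\mathcal B_1=\mathbb E\mathcal V_1=0$.

**Proposition 4.1.** *Under Assumptions 1–5, for all integers $J\ge1$ and $m\ge2$,*

$$\mathbb E\Big|\mathcal E-\sum_{\alpha<2J}(\mathcal B_\alpha+\mathcal V_\alpha)\Big|\le C\gamma^J\mathcal S, \tag{7}$$

$$\mathbb E|\mathcal B_1|\le C\gamma^{1/2}r^2,\qquad \mathbb E|\mathcal V_1|\le Cn^{-1/2}\gamma, \tag{8}$$

$$|\mathbb E\mathcal B_m|\le C\gamma^{\lceil m/2\rceil}r^2,\qquad |\mathbb E\mathcal V_m|\le C\gamma^{\lceil m/2\rceil+1}. \tag{9}$$

Concentration in operator norm costs a logarithm and is unavailable when $\gamma$ is constant. We replace it by a moment bound for products and a count of the exceptional eigenvalues. Sections 4.2–4.5 prove the proposition. Sections 4.6–4.8 derive the main results by computing the terms with $m\le4$.

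### 4.2. Fundamental controls

For $z\in\Gamma$ we write $t=|z|+\lambda$. For $u\in[0,\kappa^2]$ and $a>0$,

$$u+t\le8|u-z|,\qquad |\psi(z)|\le\frac{C\lambda}t,\qquad |h(z)|\le\frac Ct,\qquad \oint_\Gamma t^{-1-a}|dz|\le C_a\lambda^{-a}. \tag{10}$$

To check the first bound on the segments, write $z=-\lambda/2+\varrho e^{\pm\mathrm i\pi/4}$ and $v=u+\lambda/2$. Then $|u-z|\ge(v+\varrho)\sin(\pi/8)$ and $u+t\le3(v+\varrho)$. On the arc, $|u-z|\ge\kappa^2+\lambda/2\ge(u+t)/3$. The next two bounds follow from $t\le3|z+\lambda|$. The last follows from $t\ge\varrho+\lambda/2$ on the segments and $t\ge\kappa^2$ on the arc.

In particular, $B:=\Lambda_tR\Lambda_t$ satisfies $\|B\|\le8$, and $\|Rf^*\|_{L^2}\le8r/\lambda$.

### 4.3. Moment bounds

The next lemma adapts the row and column estimate for pairings used in proofs of the noncommutative Khintchine inequality [14].

**Lemma 4.2.** *Let $m\ge2$, and let $H_0=\mathbb C,H_1,\dots,H_m=\mathbb C$ be separable Hilbert spaces. Let $a_j(x):H_{j-1}\to H_j$ be linear operators with $\int a_j\,d\mu=0$, and put $\hat a_j=n^{-1}\sum_ia_j(x_i)$. Suppose that for $1<j<m$,*

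$$\sup_x\|a_j(x)\|,\ \ \Big\|\int a_j^*a_j\,d\mu\Big\|,\ \ \Big\|\int a_ja_j^*\,d\mu\Big\|\ \le\ Cn\theta_j,\qquad \theta_j\le1 .$$

*Then*

$$|\mathbb E\,\hat a_m\cdots\hat a_1|\le\frac Cn\Big(\int\|a_1\|^2d\mu\int\|a_m\|^2d\mu\Big)^{1/2}\prod_{1<j<m}\theta_j^{1/2}.$$

*If $m$ is odd, the right side may be multiplied by $\max_j\theta_j^{1/2}$.*

*Proof.* Expand the product and group the tuples of sample indices by the partition $\pi$ of $\{1,\dots,m\}$ that they induce. Partitions with a singleton contribute zero. Any other partition contributes at most $n^{|\pi|-m}|I_\pi|$, where $I_\pi$ is the integral of the product with one variable for each block.

Read the product from right to left. We regard $I_\pi$ as a composition of operators between the spaces $L^2(\mu^{\otimes O};H_j)$, where $O$ is the set of blocks that have begun but not ended. There are three kinds of position.

- The first position of a block acts by $g\mapsto a_j(y)g$ with a new variable $y$. Its squared norm is at most $\|\int a_j^*a_j\,d\mu\|$.
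- The last position acts by $g\mapsto\int a_j(y)g(y)\,d\mu(y)$. Its squared norm is at most $\|\int a_ja_j^*\,d\mu\|$.
- Any other position acts by multiplication, with norm at most $\sup_x\|a_j(x)\|$.

Distribute $n^{|\pi|-m}$ by giving $n^{-1/2}$ to each position of the first two kinds and $n^{-1}$ to each position of the third. Positions $1$ and $m$ are never of the third kind. Every other position contributes at most $C\theta_j^{1/2}$, or $C\theta_j$ if it is of the third kind. When $m$ is odd, some position is of the third kind. ∎

For $u\ge\lambda$ let $A_u(x)=\Lambda_u^{-1}(T_x-T)\Lambda_u^{-1}$, and let $A_u=\Lambda_u^{-1}\Delta\Lambda_u^{-1}$ be its sample average. By (2), the trace norm of $A_u(x)$ is at most $Cu^{-1/\beta}$, and $\int A_u(x)^2d\mu\preceq Cu^{-1/\beta}$.

So $A_u(x)$ is an admissible inner factor in Lemma 4.2, with $\theta=\gamma_u$. It remains admissible after multiplication by deterministic operators of bounded norm, and when it acts by left multiplication on Hilbert–Schmidt operators.

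Let $P$ be a product of $m\ge1$ factors $A_u$ and deterministic operators of bounded norm. Treating the two end factors as Hilbert–Schmidt vectors, we get

$$\mathbb E\|P\|_{\rm HS}^2\le Cu^{-1/\beta}\gamma_u^m,\qquad |\mathbb E\operatorname{Tr}P|\le Cu^{-1/\beta}\gamma_u^{\lceil m/2\rceil}. \tag{11}$$

Next, for $m\ge1$ put

$$G_m=\Lambda_t^{-1}(\Delta R)^mf^*=(A_tB)^{m-1}\hat a,\qquad a(x)=\Lambda_t^{-1}(T_x-T)Rf^* .$$

By (2), $\int\|a\|_{\mathcal H}^2\,d\mu\le Ct^{-1/\beta}r^2/\lambda^2$. Lemma 4.2 gives

$$\mathbb E\|G_m\|_{\mathcal H}^2\le C\gamma_t^m\,r^2/\lambda^2. \tag{12}$$

Finally, since $N\ge\max(1,u^{-1/\beta})$, the map $g\mapsto N^{-1/2}g\otimes A_u(x)$ is also an admissible inner factor with $\theta=\gamma_u$. Applying the lemma to the squared norms of $G_m\otimes A_u^\ell$ and $A_u^\ell\otimes A_u^\ell$ yields

$$\mathbb E\big[\|A_u^\ell\|_{\rm HS}^2\|G_m\|_{\mathcal H}^2\big]\le CN\gamma_u^\ell\gamma_t^m\,r^2/\lambda^2,\qquad \mathbb E\|A_u^\ell\|_{\rm HS}^4\le CN^2\gamma_u^{2\ell}. \tag{13}$$

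We now control the empirical resolvent. Let $W_u=\Lambda_u(T_X+u)^{-1}\Lambda_u$, and let $Z_p(u)$ be the sum of the $p$-th powers of the eigenvalues of $W_u$ that exceed $2$.

**Lemma 4.3.** *For $p\ge1$, $u\ge\lambda$ and $z\in\Gamma$,*

$$\mathbb EZ_p(u)\le Cu^{-1/\beta},\qquad \mathbb EZ_p(u)^2\le CN^2,\qquad \mathbb E\big[Z_p(t)\|G_m\|_{\mathcal H}^2\big]\le CN\gamma^p\gamma_t^m\,r^2/\lambda^2 .$$

*Proof.* Suppose that $W_u$ has $d$ eigenvalues above $2L$, where $L\ge1$. On a subspace of dimension $d$ we then have, as quadratic forms,

$$T_X+Lu\le L(T_X+u)<\tfrac12(T+u)\le\tfrac12(T+Lu).$$

By the min–max principle, $A_{Lu}$ has at least $d$ eigenvalues below $-1/2$. Hence $d\le4^\ell\|A_{Lu}^\ell\|_{\rm HS}^2$ for every integer $\ell\ge1$. Taking $L=2^j$ gives

$$Z_p(u)\le C\sum_{j\ge0}2^{jp}\|A_{2^ju}^\ell\|_{\rm HS}^2 .$$

Choose $\ell>p\beta$ and use $\gamma_{2^ju}\le2^{-j/\beta}\gamma$. The claims follow from (11), (13) and Minkowski's inequality. ∎

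### 4.4. The variance term

Let $U=T(T+t)^{-1}$, so that $\operatorname{Tr}[T(R\Delta)^mR]=\operatorname{Tr}[U(BA_t)^mB]$. For $m\ge2$, (11) and (10) give the bound on $\mathbb E\mathcal V_m$ in (9). For $m=1$, the trace is an average of centered i.i.d. variables bounded by $Ct^{-1/\beta}$. This gives the bound on $\mathcal V_1$ in (8).

For the remainder we use the identity

$$R_X=\sum_{m<2J}(-R\Delta)^mR+(R\Delta)^JR_X(\Delta R)^J .$$

Put $Y=(T_X+t)^{-1/2}\Lambda_t$, so that $Y^*Y=W_t$. Since $\|(T_X+t)R_X\|\le8$,

$$\big|\operatorname{Tr}[T(R\Delta)^JR_X(\Delta R)^J]\big|\le8\,\|Y(A_tB^*)^J\|_{\rm HS}\,\|Y(A_tB)^J\|_{\rm HS}.$$

For $P=(A_tB)^J$ or $P=(A_tB^*)^J$, splitting the spectrum of $W_t$ at $2$ gives

$$\|YP\|_{\rm HS}^2=\operatorname{Tr}[W_tPP^*]\le2\|P\|_{\rm HS}^2+Z_2(t)^{1/2}\|PP^*\|_{\rm HS}.$$

By Cauchy–Schwarz, (11) and Lemma 4.3, the expectation of the right side is at most $Ct^{-1/\beta}\gamma^J$. Integrating against $|h|\le C/t$, we obtain

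$$\mathbb E\Big|\mathbf{Var}-\sum_{m<2J}\mathcal V_m\Big|\le C\gamma^{J+1}. \tag{14}$$

### 4.5. The bias term

For $m\ge1$ we have $(R\Delta)^mRf^*=R\Lambda_tG_m$, and $R\Lambda_t:\mathcal H\to L^2$ has norm at most $8$. Minkowski's inequality, (12) and (10) give

$$(\mathbb E\|b_m\|_{L^2}^2)^{1/2}\le C\oint_\Gamma\frac\lambda t\cdot\frac r\lambda\,\gamma_t^{m/2}\,|dz|\le C\gamma^{m/2}r. \tag{15}$$

Also $\|b_0\|_{L^2}\le Cr$ by Assumption 3. This proves the bias bound in (8), and that in (9) for even $m$.

For odd $m\ge3$, apply Lemma 4.2 inside the contour integrals defining $\langle b_\alpha,b_{m-\alpha}\rangle_{L^2}$. If $0<\alpha<m$, both end factors are of the form $a(x)$ used in (12). If $\alpha\in\{0,m\}$, one end factor is instead $g\mapsto\langle b_0,R\Lambda_tA_t(x)g\rangle_{L^2}$, whose mean squared norm is at most $Ct^{-1/\beta}r^2$. In both cases the odd case of the lemma supplies an extra factor $\gamma^{1/2}$, and the contour integrals are bounded as in (15). This proves (9).

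It remains to bound

$$\tilde b_m:=\psi(T_X)f^*-\sum_{\alpha<m}b_\alpha=\frac{(-1)^{m+1}}{2\pi\mathrm i}\oint_\Gamma\psi(z)R_X\Lambda_tG_m\,dz .$$

We have $\|R_X\Lambda_tG_m\|_{L^2}\le8\|W_t\|\|G_m\|_{\mathcal H}$ and $\|W_t\|^2\le4+Z_{2p}(t)^{1/p}$. Apply Hölder's inequality for the measure $\|G_m\|^2d\mathbb P$, together with (12) and Lemma 4.3. This gives

$$\mathbb E\big[\|W_t\|^2\|G_m\|_{\mathcal H}^2\big]\le C(1+N^{1/p}\gamma^2)\,\gamma_t^m\,r^2/\lambda^2 .$$

By Assumption 5, $r^2\le C\lambda^{\min(\epsilon,2)}$. We can therefore fix $p$ so large that $r^2N^{1/p}\to0$ as $\lambda\to0$. Then

$$\mathbb E\|\tilde b_m\|_{L^2}^2\le C\gamma^mr^2(1+N^{1/p}\gamma^2)\le C\gamma^m\mathcal S. \tag{16}$$

Expand $\|\sum_{\alpha<2J}b_\alpha+\tilde b_{2J}\|_{L^2}^2$. Every inner product not included in $\sum_{m<2J}\mathcal B_m$ has total order at least $2J$. By (15) and (16), its expected modulus is $O(\gamma^J\mathcal S)$. Together with (14), this proves (7) and Proposition 4.1. ∎

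### 4.6. The upper bounds

*Proof of Theorem 3.1.* Parts 1 and 2 follow from (7) with $J=1$ and from (8).

The term $\mathcal B_2+\mathcal V_2$ is a quadratic form $\mathcal Q(\Delta)$ in $\Delta$. Taking $J=2$ in (7) and using independence, we get for every regular kernel

$$\mathbb E\mathcal E=\mathcal C+\frac1n\Big(\int\mathcal Q(T_x)\,d\mu(x)-\mathcal Q(T)\Big)+O(\gamma^2\mathcal S). \tag{17}$$

The constant in (15) does not depend on $f^*$. So each $\mathbb E\mathcal B_m$ is a bounded quadratic form in $f^*\in L^2$, and here and below it suffices to compute it for $f^*\in\mathcal H$. In that case

$$\mathcal B_m=\sum_{\alpha=0}^m\langle f^*,\psi_\alpha T\psi_{m-\alpha}f^*\rangle_{\mathcal H}. \tag{18}$$

Formula (6) gives $\mathcal Q(T)=\mathcal D_0$. For a homogeneous kernel, (3) gives $\int T_xF(T)T_x\,d\mu=\big(\sum_l\lambda_lF(\lambda_l)\big)T$. Inserting this in the contour integrals gives $\int\mathcal Q(T_x)\,d\mu=\mathcal D$, which proves part 3. ∎

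By (10), the disc of radius $(\lambda_j+\lambda)/8$ about $\lambda_j$ lies inside $\Gamma$. Cauchy's estimates on these discs bound the two parts of $\mathcal D_0$ by $Cr^2$ and $C\gamma$. With (9), it follows that the bias part of $\mathcal D/n$ is $O(\gamma r^2)$.

### 4.7. The lower bounds

Call $(j_0,j_1,j_2,j_3)\in\mathbb Z^4$ *trivial* if the numbers $j_0,-j_1,j_2,-j_3$ split into two pairs, each with sum zero. Let $\mathcal A$ be the set of nontrivial solutions of $j_0+j_2=j_1+j_3$. With $q_j=\lambda_j/(\lambda_j-z)$, define

$$K_1=\sum_jq_j^2,\qquad K_2=\sum_{j,l}q_j^2q_l,\qquad K_3=\sum_{\mathcal A}q_{j_0}^2q_{j_1}q_{j_2}q_{j_3},\qquad I_m=-\frac1{2\pi\mathrm i}\oint_\Gamma hK_m\,dz .$$

Lemma A.1 shows that, as $\lambda\to0$,

$$I_m=\big(c_m(\beta-m)+o(1)\big)N^m,\qquad c_m>0,\quad m=1,2,3. \tag{19}$$

*Proof of Theorem 3.2(1).* By homogeneity, $\mathcal V_1=0$. Moreover, $\mathcal B_1=\frac2n\sum_i(\xi(x_i)-\int\xi\,d\mu)$, where

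$$\xi(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\psi(z)\,(RTb_0)(x)\,(Rf^*)(x)\,dz .$$

The $m$-th Fourier coefficient of $\xi$ is

$$\sum_{j+l=m}\lambda_j\psi(\lambda_j)\psi[\lambda_j,\lambda_l]f_jf_l .$$

By (4), all terms are nonpositive, and those with $j,l\in[N,2N]$ are at most $-c\lambda^s/N$. So the coefficients with $3N\le m\le7N/2$ are at most $-c\lambda^s$. Hence $\operatorname{Var}\xi\ge cN\lambda^{2s}$.

For an upper bound, (2) gives $\|RTb_0\|_\infty\le Ct^{-1/(2\beta)}\lambda^{s/2}$. Let $p\ge2$ have conjugate exponent $p'>2/(s\beta+1)$. By the Hausdorff–Young inequality and $s<2$,

$$\|Rf^*\|_{L^p}\le8\Big(\sum_j\Big(\frac{f_j}{\lambda_j+\lambda}\Big)^{p'}\Big)^{1/p'}\le C\lambda^{s/2-1}N^{1/2-1/p}.$$

Thus (10) gives $\|\xi\|_{L^p}\le C\lambda^sN^{1-1/p}$.

Taking $p=2$ shows that $\varsigma_n^2:=\operatorname{Var}\mathcal B_1\asymp\gamma\lambda^{2s}$. For an admissible $p>2$, the Lyapunov ratio is $O(\gamma^{p/2-1})$. So $\mathcal B_1/\varsigma_n$ is asymptotically standard normal whenever $\lambda,\gamma\to0$. If $\gamma=O(\lambda^s)$, the remainder in (7) with $J=1$ has expected modulus $O(\gamma\lambda^s)=o(\varsigma_n)$, which proves the limit theorem. The last assertion follows because the limit law has no atoms. ∎

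*Proof of Theorem 3.2(3).* Multiplication by $\rho_\pm^{-1/2}$ identifies both the $L^2$ space and the RKHS of Model $0$ isometrically with those of Model $\pm$. Under this identification $T$ and $f^*$ are unchanged, while $T_x$ becomes $T_x/\rho_\pm(x)$. In Model $\pm$, the integral in (17) is therefore $\int\mathcal Q(T_x)\rho_\pm(x)^{-1}d\mu_0(x)$, with $\mathcal Q$ and $T_x$ taken from Model $0$.

Since $(\rho_+^{-1}+\rho_-^{-1})/2=2/\sqrt3$,

$$\tfrac12(\mathbb E\mathcal E^++\mathbb E\mathcal E^-)-\mathbb E\mathcal E^0=\Big(\frac2{\sqrt3}-1\Big)\frac{\mathcal D}n+O(\gamma^2\mathcal S).$$

By (4), every term in the bias part of $\mathcal D$ is nonnegative. Those with $j,l\in[N,2N]$ are at least $c\lambda^s/N$. The variance part of $\mathcal D$ equals $\sigma^2I_2/n$. Using also the upper bound at the end of Section 4.6, we get

$$\frac{\mathcal D}n=\gamma\Big(d_\lambda\lambda^s+\sigma^2\big(c_2(\beta-2)+o(1)\big)\gamma\Big),\qquad c\le d_\lambda\le C. \tag{20}$$

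For large $L$, one of the two terms dominates in each of the stated regimes. Hence $|\mathcal D|/n\ge c\gamma\mathcal S$, and the claim follows for small $\gamma$. ∎

*Proof of Theorem 3.2(2).* The upper bound is Theorem 3.1(1). Write $e^0$ and $e^+$ for the two expectations. The limit theorem for $\mathcal B_1$ and (7) give

$$e^0\ge c\gamma^{1/2}\lambda^s-C\gamma^2 .$$

Since $\mathcal D_0/n=o(\gamma\mathcal S)$, Theorem 3.1(3) and (20) give

$$e^0\ge|\mathbb E\mathcal E^0-\mathcal C|\ge c\gamma^2-C\gamma\lambda^s .$$

Adding a small multiple of the first inequality to the second yields $e^0\ge c(\gamma^{1/2}\lambda^s+\gamma^2)$.

In Model $+$, the identification above gives

$$\mathcal V_1=-\frac{\sigma^2I_1}{n}\cdot\frac1n\sum_i\Big(\frac1{\rho_+(x_i)}-1\Big).$$

So $\mathbb E|\mathcal V_1|\ge cn^{-1/2}\gamma$ by (19). By (7) and (8), $e^+\ge cn^{-1/2}\gamma-C(\gamma^{1/2}\lambda^s+\gamma^2)$. Combining this with the bound on $e^0$ proves the claim. ∎

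*Proof of Theorem 3.2(4).* By (7) with $J=3$ and by (9),

$$\mathbb E\mathcal E=\sum_{m\le4}\mathbb E(\mathcal B_m+\mathcal V_m)+O(\gamma^3\mathcal S). \tag{21}$$

Expand these expectations over partitions without singletons, and then expand each factor $T_x-T$. Each resulting term involves at most two variables $x,y$, separated by functions of $T$.

If the occurrences of one variable are not interrupted by the other, then (3) and $\int T_x\,d\mu=T$ remove that variable, and afterwards the other one. Such a term depends only on spectral data, so it is the same in Models $0$ and $\sharp$. The only remaining pattern is $x,y,x,y$. It occurs for $m=4$, with weight $(n-1)/n^3$.

Evaluate this pattern with (6) and (18). In Model $0$, integration over $x$ and $y$ forces $j_4=j_0$ and $j_0+j_2=j_1+j_3$. In Model $\sharp$ it forces $j_4=j_0$ and $\omega_{j_0}+\omega_{j_2}=\omega_{j_1}+\omega_{j_3}$. The solutions of the latter equation are exactly the trivial quadruples, because the largest power of $4$ must occur with both signs. Therefore

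$$\mathbb E\mathcal E^0-\mathbb E\mathcal E^\sharp=\frac{n-1}{n^3}\Big(\mathcal M+\frac{\sigma^2}nI_3\Big)+O(\gamma^3\mathcal S),$$

where, with $j_4=j_0$,

$$\mathcal M=\sum_{\mathcal A}f_{j_0}^2\lambda_{j_1}\lambda_{j_2}\lambda_{j_3}\sum_{\alpha=0}^4\lambda_{j_\alpha}\,\psi[\lambda_{j_0},\dots,\lambda_{j_\alpha}]\,\psi[\lambda_{j_\alpha},\dots,\lambda_{j_4}].$$

The orders of the two divided differences add up to four, so every term is nonnegative by (4). At least $cN^3$ elements of $\mathcal A$ lie in $[N,2N]^4$, and each contributes at least $c\lambda^s/N$. Hence $\mathcal M\ge cN^2\lambda^s$. Also $\mathcal M\le CN^2\lambda^s$, by (9) applied to $\mathcal B_4$ in both models. With (19),

$$\mathbb E\mathcal E^0-\mathbb E\mathcal E^\sharp=\gamma^2\Big(d'_\lambda\lambda^s+\sigma^2\big(c_3(\beta-3)+o(1)\big)\gamma\Big)+O(\gamma^3\mathcal S),\qquad c\le d'_\lambda\le C .$$

The claim follows as in part 3. ∎

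*Proof of Corollary 3.3.* By (15) and (16), $\mathbb E\,\mathbf{Bias}^2\to0$. Since $h(u)\le C/(u+\lambda)$ on $[0,\kappa^2]$,

$$\mathbf{Var}\le\frac Cn\operatorname{Tr}[T(T+\lambda)^{-1}W_\lambda]\le\frac Cn\big(N+Z_1(\lambda)\big).$$

So $\mathbb E\,\mathbf{Var}^2\le C$ by Lemma 4.3, and $\mathcal E$ is uniformly integrable in each model.

If a sequence $F_n$ as in the corollary existed, it would be bounded, and $\mathbb E\mathcal E-F_n\to0$ would hold in all four models. But $\lambda^s/\gamma\to0$ and $\mathcal C\asymp\gamma$. This contradicts Theorem 3.2(3) if $\beta\ne2$, and Theorem 3.2(4) if $\beta=2$. ∎

### 4.8. The Gaussian design formula

*Proof of Theorem 3.4.* In this proof put

$$q=T(T+\lambda)^{-1},\qquad q_j=\frac{\lambda_j}{\lambda_j+\lambda},\qquad \nu_m=\frac1n\operatorname{Tr}q^m=O(\gamma),\qquad D=\lambda\frac{\partial}{\partial\lambda}.$$

Then $Dq_j=q_j^2-q_j$ and $D\nu_m=m(\nu_{m+1}-\nu_m)$.

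**Step 1: the expected error.** Since $h(z)=(1+D)(z+\lambda)^{-1}$, we have

$$\mathcal V_m=\frac{\sigma^2}n(1+D)\operatorname{Tr}[q(-A_\lambda)^m].$$

Let $Q_m(x,y)=\sum_jq_j^me_j(x)e_j(y)$ and

$$\mathcal K(\lambda)=\iint Q_2Q_1^3\,d\mu\,d\mu=\sum_{j_0,\dots,j_3}q_{j_0}^2q_{j_1}q_{j_2}q_{j_3}\Big(\int e_{j_0}e_{j_1}e_{j_2}e_{j_3}\,d\mu\Big)^2. \tag{22}$$

We have $|Q_1|\le CN$ and $\iint Q_m^2\le CN$, so $\mathcal K\le CN^3$. The series shows that $|D\mathcal K|\le5\mathcal K$.

Using (3), the leading contributions to $n^{-1}\mathbb E\operatorname{Tr}[q(-A_\lambda)^m]$ for $2\le m\le4$ are as follows.

| Partition | $\{12\}$ | $\{123\}$ | $\{12\}\{34\}$ | $\{14\}\{23\}$ | $\{13\}\{24\}$ |
|---|---|---|---|---|---|
| Contribution | $\nu_1\nu_2$ | $-\nu_1^2\nu_2$ | $\nu_1^2\nu_3$ | $\nu_1\nu_2^2$ | $\mathcal K/n^3$ |

The omitted terms come from the partition $\{1234\}$, from centering, and from replacing $n-1$ by $n$. They consist of $-\mathcal K/n^4$ and monomials in the $\nu_m$ that have degree four or carry a factor $1/n$. They are $O(\gamma^4+\gamma/n)$, and remain so after applying $D$. Differentiation gives

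$$
\begin{aligned}
\mathcal P&:=(1+D)\big[\nu_1+\nu_1\nu_2+\nu_1^2(\nu_3-\nu_2)+\nu_1\nu_2^2\big]\\
&=\nu_2+\big[\nu_2^2+2\nu_1(\nu_3-\nu_2)\big]+\big[\nu_2^3+6\nu_1\nu_2(\nu_3-\nu_2)+3\nu_1^2(\nu_2-2\nu_3+\nu_4)\big].
\end{aligned}
$$

For the bias, (5) gives $\mathbb E\mathcal B_2=\sum_jf_j^2(1-q_j)^2(2\nu_1q_j+\nu_2)+O(r^2/n)$. Thus (21) and (9) yield

$$\mathbb E\mathcal E=\sum_jf_j^2(1-q_j)^2(1+2\nu_1q_j+\nu_2)+\sigma^2\mathcal P+\frac{\sigma^2(\lambda\mathcal K)'}{n^3}+O\big(\gamma^2r^2+(\gamma^3+n^{-1})\mathcal S\big).$$

**Step 2: the formula.** Let $\delta=1-\lambda/\lambda_*$. The equation for $\lambda_*$ says that $\delta=n^{-1}\sum_j\lambda_j/(\lambda_j+\lambda_*)$, so $0<\delta\le\nu_1$. Moreover,

$$\frac{\lambda_j}{\lambda_j+\lambda_*}=\frac{(1-\delta)q_j}{1-\delta q_j},\qquad \frac{\lambda_*}{\lambda_j+\lambda_*}=\frac{1-q_j}{1-\delta q_j}.$$

For small $\gamma$, expanding in $\delta$ gives

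$$\delta=\nu_1+\nu_1(\nu_2-\nu_1)+O(\gamma^3),\qquad \zeta=\nu_2+2\delta(\nu_3-\nu_2)+\delta^2(\nu_2-4\nu_3+3\nu_4)+O(\gamma^4).$$

Hence $\zeta/(1-\zeta)=\mathcal P+O(\gamma^4)$ and $(1-\delta q_j)^{-2}(1-\zeta)^{-1}=1+2\nu_1q_j+\nu_2+O(\gamma^2)$. Comparing with Step 1,

$$\mathbb E\mathcal E-\mathcal G=\frac{\sigma^2(\lambda\mathcal K)'}{n^3}+O\big(\gamma^2r^2+(\gamma^3+n^{-1})\mathcal S\big). \tag{23}$$

Since $|(\lambda\mathcal K)'|\le CN^3$, this proves part 1.

**Step 3: the crossing term is large.** We use the Cauchy–Schwarz argument by which small doubling forces large additive energy [15]. Let $\Pi(x,y)=\sum_{\lambda_j\ge\lambda}e_j(x)e_j(y)$. All terms of the series (22) are nonnegative, so $\mathcal K\ge2^{-5}\iint\Pi^4$.

The integral operator with kernel $\Pi(x,y)^2$ has trace $\int\Pi(x,x)^2d\mu\ge cN^2$. By small doubling, its rank is at most $CN$. Its squared Hilbert–Schmidt norm $\iint\Pi^4$ is therefore at least $cN^3$. Thus

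$$c\lambda^{1-3/\beta}\le\lambda\mathcal K(\lambda)\le C\lambda^{1-3/\beta}.$$

If $\beta\ne3$ and $L$ is large, the increment of $\lambda\mathcal K(\lambda)$ over $[t,Lt]$ has the sign of $\beta-3$ and modulus at least $ct^{1-3/\beta}$. The mean value theorem gives a point $\lambda\in[t,Lt]$ with $\operatorname{sgn}(\beta-3)(\lambda\mathcal K)'\ge cN^3$. Under the condition of part 2, the error term in (23) is at most $C\gamma^3\big(r^2/\gamma+\gamma+1/(n\gamma^2)\big)$. This is less than half of the main term when the constant in that condition is small. ∎

## 5. Conclusion

We have found the sharp order of the remainder in the curve of [1] and three limits on improving it. Fluctuations of the design stop deterministic predictions at relative order $\gamma^{1/2}$. Uneven eigenfunctions stop spectral formulas at order $\gamma$. For homogeneous kernels, fourth moments of the eigenfunctions stop them at order $\gamma^2$, and the Gaussian design formula fails at that order.

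We have not proved sharpness for $s\ge2$. We also have not shown that other spectra remove the exceptions at $\beta=2$ and $\beta=3$ when the variance dominates. The ridgeless limit $\gamma\to\infty$ lies outside the expansion.

## Appendix A. Auxiliary results

**Lemma A.1.** *For a standard filter and $\lambda_j=(1+|j|)^{-\beta}$, $j\in\mathbb Z$, the asymptotics (19) hold.*

*Proof.* Put $a=m/\beta$ and $z=\lambda w$. By (10), $|q_j|\le8\lambda_j/(\lambda_j+t)$, so $|K_m(z)|\le Ct^{-a}$ on $\Gamma$.

Fix $w\notin[0,\infty)$. Then $N^{-m}K_m(\lambda w)$ is a Riemann sum, and the trivial quadruples omitted from $K_3$ contribute only $O(1/N)$ to it. With $g(v)=(1-w|v|^\beta)^{-1}$, the limits for $m=1,2,3$ are

$$\int_{\mathbb R}g^2,\qquad \int_{\mathbb R}g^2\int_{\mathbb R}g,\qquad \int_{\mathbb R^3}g(v_0)^2g(v_1)g(v_2)g(v_0-v_1+v_2)\,dv .$$

These are analytic in $w\in\mathbb C\setminus[0,\infty)$. Scaling for $w<0$ shows that they equal $c'_m(-w)^{-a}$ with $c'_m>0$.

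Next, $\lambda\varphi(\lambda w)\to\Phi(w)=\int_0^\infty S(u)e^{-uw}du$ for $\operatorname{Re}w\ge-1/2$. For iterated ridge, $S$ is the survival function of the Gamma distribution with shape $\tau$ and scale $1$. For gradient flow and gradient descent, $S=\mathbf 1_{[0,1]}$.

The arc of $\Gamma$ contributes $O(1)$ to $I_m$. On the segments, dominated convergence gives

$$N^{-m}I_m\to-\frac{c'_m}{2\pi\mathrm i}\int_{\Gamma_\infty}w\,\Phi(w)^2(-w)^{-a}\,dw,$$

where $\Gamma_\infty$ consists of the rays $-\tfrac12+\varrho e^{\pm\mathrm i\pi/4}$, $\varrho\ge0$, oriented as $\Gamma$.

The function $\Phi^2$ is the Laplace transform of $S*S$, and $0\le(S*S)(u)\le Cue^{-3u/4}$. Hence $\int_0^\infty(S*S)(u)|e^{-uw}|\,du\le C|w|^{-2}$ on $\Gamma_\infty$, and Fubini's theorem applies. Hankel's formula for the reciprocal of the Gamma function gives

$$-\frac1{2\pi\mathrm i}\int_{\Gamma_\infty}w(-w)^{-a}e^{-uw}\,dw=\frac{1-a}{\Gamma(a)}\,u^{a-2}.$$

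Therefore

$$N^{-m}I_m\to c'_m\,\frac{1-m/\beta}{\Gamma(a)}\int_0^\infty u^{a-2}(S*S)(u)\,du .$$

The last integral is finite and positive, which proves (19). ∎
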